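\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\begin{document}

\begin{center}
{\LARGE\bfseries Variable Selection with Correlated Binary Responses across Populations: A Phase Transition in the Cost of Dichotomization\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Joint analysis of correlated Gaussian responses can greatly reduce the sample size needed for variable selection. We determine how much of this gain survives when only the signs of $q$ latent responses are recorded, as in the multivariate probit model. Suppose that the thresholds are bounded and the latent correlation matrix has smallest eigenvalue at least $\lambda$. The worst-case factor by which dichotomization reduces the Fisher information for the latent mean is bounded uniformly in $q$ if and only if $\lambda>1/2$. It equals $q^{1-2\lambda+o(1)}$ for $\lambda<1/2$, and it has order $\log\log q$ for $\lambda=1/2$ and zero thresholds. In contrast, cross-product summaries of the binary responses and marginal composite likelihoods of fixed order can lose a factor of order $q$ for every $\lambda<1$. We give a polynomial-time selection procedure, based on imputed latent responses, that adapts to a list of sharing patterns across populations and responses. For $\lambda>1/2$ it attains the predictor-selection boundary of the Gaussian-response problem up to a constant free of $q$. This last result assumes Gaussian predictors with known covariance, accurate working values of the thresholds and latent correlations, polynomially many patterns and populations, and sample sizes exceeding a multiple of $q$ plus the logarithm of the number of predictors.
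\end{abstract}

\section{Introduction}

When several responses are measured on the same individuals, their correlation can be used to cancel noise (Zellner, 1962). Yang et al.\ (2026) built this gain into a variational Bayes method for selecting predictors across populations and responses, which can be run from cross-product summaries. In their simulations, modelling the responses jointly accounts for most of the improvement over separate analyses. Their likelihood is Gaussian, and the first open direction they list concerns probit and logistic models for correlated binary responses. Such responses, disease diagnoses for example, are often recorded by the hundred. Any extension depends on a prior question: does the gain from joint analysis survive dichotomization when the number $q$ of responses is large?

For one response split at its median, the loss of information is the factor $\pi/2$ (Cox, 1957). In the multivariate probit model (Ashford and Sowden, 1970; Chib and Greenberg, 1998), the information matrix is a sum over $2^q$ orthants, and most work avoids it. Generalized estimating equations (Liang and Zeger, 1986) and pairwise likelihoods (Cox and Reid, 2004) use low-order margins. Stein et al.\ (2014) bound Fisher information from below through low-order moments. Quasi-likelihood weights (Breslow and Clayton, 1993) give approximations that are used in experimental design (Waite and Woods, 2015). For a single binary response, Fasano and Rebaudo (2026) develop variational selection. We know of no earlier result that determines how the loss depends on $q$.

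In this paper, we determine this dependence and find a phase transition. Suppose that the thresholds are bounded and that the eigenvalues of the latent correlation matrix are at least $\lambda$. Equivalently, a fraction $\lambda$ of each latent variance can be attributed to independent noise. If $\lambda>1/2$, the loss is at most an explicit constant, for every $q$, every such matrix and every direction of effect. If $\lambda<1/2$, the worst-case loss is $q^{1-2\lambda+o(1)}$. We also show that the surviving information can be out of reach of low-order methods, which may do no better than a single response. Finally, for Gaussian predictors, we translate these results into upper and lower bounds for high-dimensional selection across populations.

The main tools are the inequalities of Brascamp and Lieb (1976) and Stam (1959). The selection procedure combines known ideas: latent-variable imputation (Albert and Chib, 1993), posterior mean liabilities as phenotypes (Hujoel et al., 2020), inverse regression (Li, 1991), and calibration by a known predictor distribution (Cand\`es et al., 2018). Its guarantee, uniform in $q$, comes from the new information bound. The Gaussian benchmark has the form familiar from group selection (Kolar et al., 2011; Butucea et al., 2023).

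\section{Model and Selection Procedure}

\subsection{Model and information loss}

For population $k=1,\ldots,K$, we observe $n_k$ independent copies of $(x,y)\in\mathbb R^m\times\{0,1\}^q$, where
\begin{equation}\label{model}
x\sim N(0,G_k),\qquad z=\mu_k+B_k^\top x+\varepsilon,\qquad y_r=\mathbf 1\{z_r>0\}.
\end{equation}
Here $G_k\succ0$, and $\varepsilon$ is centred Gaussian and independent of $x$. The populations are independent. We call $z$ the liability vector and scale it so that its covariance $\Sigma_k$ has unit diagonal. The data matrices are $X_k$ and $Y_k$. Let $b_{ki}\in\mathbb R^q$ be row $i$ of $B_k$, and let
\[
\gamma_0=\{i:b_{ki}\ne0\text{ for some }k\},\qquad
\Gamma_i=\sum_{k=1}^K n_k\,\frac{b_{ki}^\top\Sigma_k^{-1}b_{ki}}{(G_k^{-1})_{ii}}.
\]
Thus $\Gamma_i$ measures the strength of predictor $i$ in a joint analysis of the liabilities.

For $z\sim N(\mu,\Sigma)$ with $\Sigma$ held fixed, the Fisher information for $\mu$ is $\Sigma^{-1}$. The information in $y$ is
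\begin{equation}\label{J}
J=J(\mu,\Sigma)=\Sigma^{-1}\operatorname{Cov}\{\E(z\mid y)\}\Sigma^{-1}\preceq\Sigma^{-1}.
\end{equation}
Let $\mathcal C_q(\lambda,M)$ contain the pairs $(\mu,\Sigma)$ with $\|\mu\|_\infty\le M$, $\Sigma_{rr}=1$ for all $r$, and $\Sigma\succeq\lambda I_q$. The largest eigenvalue is unrestricted, so strong common factors are allowed. The cost of dichotomization and its worst case are
\[
L(\mu,\Sigma)=\max_{v\ne0}\frac{v^\top\Sigma^{-1}v}{v^\top Jv},\qquad
L_q=L_q(\lambda,M)=\sup_{\mathcal C_q(\lambda,M)}L(\mu,\Sigma).
\]
Appending independent responses shows that $L_q$ is nondecreasing in $q$.

\subsection{Imputed scores}

Let $(\hat\mu_k,\hat\Sigma_k)$ be working values of $(\mu_k,\Sigma_k)$. For each individual in population $k$, draw $z^{(1)},\ldots,z^{(R)}$ independently from $N(\hat\mu_k,\hat\Sigma_k)$ restricted to the orthant given by $y$, and put
\begin{equation}\label{score}
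t=\hat\Sigma_k^{-1}\Bigl(\frac1R\sum_{j=1}^Rz^{(j)}-\hat\mu_k\Bigr).
\end{equation}
These vectors form the rows of $T_k\in\mathbb R^{n_k\times q}$. The imputation is done once and does not use the predictors. The truncated normal law is log-concave, so it can be sampled to any inverse-polynomial accuracy in total variation in polynomial time (Lov\'asz and Vempala, 2006). We analyse exact draws. Approximate draws add their total variation errors to the failure probability.

\subsection{Data-driven selection of the sharing pattern}

Let $\mathcal A$ be a list of nonempty sets $A\subseteq\{1,\ldots,K\}\times\{1,\ldots,q\}$, and write $A_k=\{r:(k,r)\in A\}$. The three sharing options of Yang et al.\ (2026) suggest listing the single pairs, each response across all populations, and the full set. Let $P_{k,A}$ project onto the span of the columns of $T_k$ indexed by $A_k$. For known $G_k$, define
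\[
u_{ki}=\frac{X_kG_k^{-1}e_i}{(G_k^{-1})_{ii}^{1/2}},\qquad
Q_{i,A}=\sum_{k=1}^K\|P_{k,A}u_{ki}\|^2,\qquad \eta=2\log(mK|\mathcal A|),
\]
where $e_i$ is the $i$th coordinate vector. The selected set is
\begin{equation}\label{select}
\hat\gamma=\bigl\{i:Q_{i,A}>|A|+2\sqrt{|A|\eta}+2\eta\ \text{ for some }A\in\mathcal A\bigr\}.
\end{equation}
The data enter only through $X_k^\top T_k$ and $T_k^\top T_k$. A summary-data implementation is therefore available if the scores are imputed before the cross-products are formed.

\section{Theoretical Properties}

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and let
\[
\iota(u)=\frac{\phi(u)^2}{\Phi(u)\Phi(-u)}
\]
be the information in one probit observation. Vector norms without a subscript are Euclidean. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\lambda,M)$ and may change between occurrences. All proofs are in the Supplementary Material.

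\subsection{The cost of dichotomization}

We begin with bounds for a general link and an arbitrary Gaussian random effect.

\begin{theorem}\label{thm:sandwich}
Let $f\sim N_q(0,S)$ with $S\succeq0$. Given $f$, let the $y_r$ be independent with $\Pr(y_r=1\mid f)=F(\mu_r+f_r)$. Suppose that $\log F$ and $\log(1-F)$ have continuous, bounded and strictly negative second derivatives. Let $D_r=-(\log F)''(\mu_r+f_r)$ if $y_r=1$, and $D_r=-\{\log(1-F)\}''(\mu_r+f_r)$ otherwise. If every $\E D_r^{-1}$ is finite, the Fisher information $J$ for $\mu$ in $y$ satisfies
\[
\bigl\{S+\diag(\E D_r^{-1})\bigr\}^{-1}\preceq J\preceq\bigl\{S+\diag(1/\E D_r)\bigr\}^{-1}.
\]
\end{theorem}

Both bounds involve only one-dimensional integrals. For the logistic link,
\[
\E D_r^{-1}=2+2e^{S_{rr}/2}\cosh\mu_r,\qquad 1/\E D_r\ge4.
\]
The two bounds then agree up to a factor free of $q$ whenever the $\mu_r$ and $S_{rr}$ are bounded. For the probit link, $\E D_r^{-1}$ can be infinite. The main theorem shows that this reflects a real loss. With $\xi\sim N(0,1)$, put
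\[
L_*(\lambda,M)=\sup_{|\mu|\le M}\E\Bigl[1\Big/\iota\Bigl(\frac{\mu+\sqrt{1-\lambda}\,\xi}{\sqrt\lambda}\Bigr)\Bigr].
\]

\begin{theorem}\label{thm:main}
Fix $0<\lambda<1$ and $M\ge0$.
\begin{enumerate}
\item[(i)] We have $L_*\le\sup_qL_q\le2L_*$. These quantities are finite if and only if $\lambda>1/2$, and then, for every $q$,
\[
L_q\le\pi\Bigl(\frac{\lambda}{2\lambda-1}\Bigr)^{1/2}\exp\Bigl(\frac{M^2}{4\lambda-2}\Bigr).
\]
\item[(ii)] If $\lambda=1/2$ and $q\ge3$, then
\[
c\log\log q\le L_q\le Ce^{CM\sqrt{\log q}}\log\log q.
\]
\item[(iii)] If $\lambda<1/2$ and $q\ge3$, then
\[
c\,q^{1-2\lambda}(\log q)^{-4}\le L_q\le Ce^{CM\sqrt{\log q}}\,q^{1-2\lambda}.
\]
\end{enumerate}
\end{theorem}

For example, with zero thresholds and $\lambda=2/3$, dichotomization costs less than a factor $4.5$, however many responses and latent factors there are.

The transition has a simple cause. Cancelling the noise in one group of responses may require estimating many latent factors at once. A factor that is extreme for an individual makes the responses loading on it nearly constant, and is then poorly estimated. At $\lambda=1/2$, these rare factors begin to dominate the total error.

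\subsection{Comparison with methods of bounded order}

Let $\partial_v$ denote differentiation with respect to $\mu$ in direction $v$. Define
\[
J^{(d)}(v)=\sup_\psi\frac{\{\partial_v\E\psi(y)\}^2}{\Var\psi(y)},
\]
where $\psi$ ranges over nonconstant sums of functions of at most $d$ responses each. This bounds the Godambe information of every estimating function of that form. The case $d=1$ covers statistics linear in $y$, including generalized estimating equations. General $d$ covers composite likelihoods built from margins of at most $d$ responses.

\begin{theorem}\label{thm:order}
Fix $0<\lambda<1$. For every even $q$ there are a one-factor correlation matrix $\Sigma\succeq\lambda I_q$ and a vector $v\in\{0,1\}^q$ such that, at $\mu=0$,
\[
v^\top Jv\ge cq,\qquad J^{(d)}(v)\le C_d\quad\text{for every }d,
\]
where $C_d$ depends only on $d$ and $\lambda$.
\end{theorem}

A loss of order $q$ is the largest possible, because the best single response already gives $J^{(1)}(v)\ge c\|v\|_\infty^2\ge c\lambda\,v^\top\Sigma^{-1}v/q$. Theorem~\ref{thm:order} also shows that bounding $v^\top Jv$ below by $J^{(d)}(v)$, with $d$ fixed, cannot yield Theorem~\ref{thm:main}.

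\subsection{High-dimensional properties}

\begin{assumption}\label{ass}
Model \eqref{model} holds, and for every population $k$:
\begin{enumerate}
\item[(A1)] \textit{Latent distribution.} $(\mu_k,\Sigma_k)\in\mathcal C_q(\lambda,M)$.
\item[(A2)] \textit{Imputation.} We use $R\ge L_q$ draws. The working values lie in $\mathcal C_q(\lambda,M)$ and are fixed or independent of the data. For a sufficiently small $c_0=c_0(\lambda,M)>0$,
\[
\|\hat\mu_k-\mu_k\|+\|\hat\Sigma_k-\Sigma_k\|_F\le c_0/L_q.
\]
\end{enumerate}
\end{assumption}

The working values can be estimated from responses alone. Thresholds and tetrachoric correlations computed from $n'$ held-out individuals, and truncated to their ranges, each have mean squared error $O(1/n')$. Projection onto the convex set $\mathcal C_q(\lambda,M)$ does not increase the total squared error. Hence, for fixed $K$, the accuracy in (A2) holds with probability tending to one if $n'/(qL_q)^2\to\infty$.

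\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds, the $G_k$ are known, and $n_k\ge CL_q(\max_{A\in\mathcal A}|A_k|+L_q\eta)$ for every $k$. Suppose also that, for each $i\in\gamma_0$, some $A\in\mathcal A$ contains all pairs $(k,r)$ with $b_{kir}\neq0$ and satisfies
\[
\Gamma_i\ge400L_q\bigl(\eta+\sqrt{|A|\eta}\bigr).
\]
Then $\Pr(\hat\gamma=\gamma_0)\ge1-7/m$.
\end{theorem}

No bound on $|\gamma_0|$ is imposed, and the pattern $A$ may vary with the predictor and need not be known.

\begin{theorem}\label{thm:lower}
Let $m\ge16$ and $G_k=I_m$, and let all $(\mu_k,\Sigma_k)$ be known. Consider models with exactly one active predictor, of strength $\Gamma$. In each case below, every procedure fails to recover $\gamma_0$ with probability at least $1/2$ under some such model.
\begin{enumerate}
\item[(i)] The liabilities are observed, the effects are supported in a given pattern $A$, $n_k\ge|A_k|+\log m$ for all $k$, and $\Gamma=(\log m+\sqrt{|A|\log m})/12$.
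\item[(ii)] The responses are binary, $K=1$, $n_1\ge L(\mu_1,\Sigma_1)^2\log m$, and $\Gamma=L(\mu_1,\Sigma_1)(\log m)/12$.
\item[(iii)] We have $K=1$, and only the cross-products of the columns of $(\mathbf 1,X_1,Y_1)$ are observed. Here $\mu_1=0$ and $\Sigma_1$ is the matrix of Theorem~\ref{thm:order} with $\lambda=3/4$. The even number $q$ is fixed, $n_1$ is sufficiently large along a sequence with $\log m=o(n_1)$, and $\Gamma=c\,q\log m$ for a small absolute constant $c$.
\end{enumerate}
\end{theorem}

Under the conditions of Theorem~\ref{thm:upper}, these results have three consequences. First, suppose that $\lambda>1/2$ and $K|\mathcal A|$ is at most a fixed power of $m$. Then \eqref{select} attains the order $\log m+\sqrt{|A|\log m}$, which is optimal even when the liabilities are observed. Second, for any $\lambda$, with $K=1$ and $q\le\log m$, the worst-case strength needed with binary responses has order $L_q\log m$, against $\log m$ with liabilities. The transition in Theorem~\ref{thm:main} is therefore also a transition for variable selection. Third, in the setting of (iii) with $m\to\infty$, every method based on raw cross-products needs a strength larger by a factor of order $q$ than \eqref{select} does.

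When $G_k$ is unknown, the in-sample matrix $X_k^\top X_k$ can be used at the price of a sparsity factor. We state this for one population and omit $k$.

\begin{proposition}\label{prop:lasso}
Suppose that Assumption~\ref{ass} holds, $B$ has at most $s$ nonzero rows, and the eigenvalues of $G$ lie in $[C_0^{-1},C_0]$. There are constants $C_1,C_2,C_3$, depending only on $(\lambda,M,C_0)$, with the following property. Let $n\ge C_1(q+s\log m)$ and $\varpi=C_2\{(q+\log m)/n\}^{1/2}$, and let $\hat W$ minimize
\[
\frac1{2n}\|T\hat\Sigma^{1/2}-XW\|_F^2+\varpi\sum_{i=1}^m\|W_{i\cdot}\|.
\]
Put $\tau=C_3\sqrt s\,\varpi$. If every nonzero row satisfies $(b_i^\top\Sigma^{-1}b_i)^{1/2}\ge3L_q\tau$, then $\{i:\|\hat W_{i\cdot}\|>\tau\}=\{i:b_i\ne0\}$ with probability at least $1-C_1/m$.
\end{proposition}

\section{Discussion}

With bounded thresholds, the gain from analysing many correlated responses survives dichotomization up to a constant, uniformly over latent correlation matrices with eigenvalues at least $\lambda$, exactly when $\lambda>1/2$. Even then, cross-products of the binary responses can discard the gain. Cross-products of imputed scores retain it and have the same dimensions.

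Several questions remain. The lower bounds describe worst cases, and particular matrices with small eigenvalues may lose little. We have not determined the subpolynomial factor in Theorem~\ref{thm:main}(iii). The selection results concern predictors rather than individual predictor--response pairs, and they use Gaussian designs. Finally, \eqref{score} keeps the dependence among an individual's liabilities. We do not know whether a variational approximation that factorizes over responses can have a comparable guarantee.

\appendix
\renewcommand{\thesubsection}{S\arabic{subsection}}
\section*{Supplementary Material}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{thm:sandwich}}

Write $f=\Lambda\xi$, where $\Lambda=S^{1/2}$ and $\xi\sim N(0,I_q)$. For a positive diagonal matrix $D$, the Woodbury identity gives
\begin{equation}\label{var}
\begin{aligned}
v^\top(S+D^{-1})^{-1}v&=\min_a\Bigl\{\|a\|^2+\sum_rD_r(v-\Lambda a)_r^2\Bigr\}\\
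&=v^\top Dv-v^\top D\Lambda(I+\Lambda D\Lambda)^{-1}\Lambda Dv.
\end{aligned}
\end{equation}

Fix $v$ and $y$. Let $V(\xi,\theta)$ be the negative log joint density of $(\xi,y)$ at the parameter $\mu+\theta v$, and let $p_\theta(y)=\int e^{-V}d\xi$. At $\theta=0$, with $D=\diag(D_r)$,
\[
V_{\theta\theta}=v^\top Dv,\qquad \nabla_\xi V_\theta=\Lambda Dv,\qquad \nabla_\xi^2V=I+\Lambda D\Lambda.
\]
The first derivatives of $V$ grow at most linearly, so we may differentiate under the integral:
\[
-\partial_\theta^2\log p_\theta(y)=\E(V_{\theta\theta}\mid y)-\Var(V_\theta\mid y).
\]
Theorem 4.1 of Brascamp and Lieb (1976) states that, under a density proportional to $e^{-V}$ with $\nabla^2V\succ0$, we have $\Var g\le\E\{\nabla g^\top(\nabla^2V)^{-1}\nabla g\}$. Apply it to $g=V_\theta$, as in their Theorem 4.2, and average over $y$. Let $a=a(\xi,y)$ be the minimizer in \eqref{var}, and put $e=v-\Lambda a$. We obtain
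\begin{equation}\label{key}
v^\top Jv\ge\E\|a\|^2+\sum_r\E(D_re_r^2).
\end{equation}
This step does not require $\E D_r^{-1}<\infty$.

Now $\E e=v-\Lambda\E a$, $\|\E a\|^2\le\E\|a\|^2$, and $(\E e_r)^2\le\E(D_re_r^2)\,\E D_r^{-1}$. Hence
\[
v^\top Jv\ge\|\E a\|^2+\sum_r\frac{(v-\Lambda\E a)_r^2}{\E D_r^{-1}},
\]
and \eqref{var} gives the lower bound.

For the upper bound, fix any $a$ and put $e=v-\Lambda a$. Let $\xi\sim N(\theta a,I)$ and $\Pr(y_r=1\mid\xi)=F\{\mu_r+\theta e_r+(\Lambda\xi)_r\}$. The marginal law of $y$ is $p_\theta$. The information in $(\xi,y)$ at $\theta=0$ is $\|a\|^2+\sum_re_r^2\E D_r$, which is therefore at least $v^\top Jv$. Minimize over $a$ and use \eqref{var}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\rho=\phi/\Phi$ and $h=-(\log\Phi)''=-\rho'$, so that $h(u)=\rho(u)\{\rho(u)+u\}$. The function $h$ is decreasing and takes values in $(0,1)$ (Sampford, 1953). Also $\rho(0)^2=h(0)=2/\pi$ and
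\[
\iota(u)=\rho(u)\rho(-u)=\Phi(u)h(u)+\Phi(-u)h(-u).
\]
The bounds $\Phi(-u)\asymp\phi(u)/(1+u)$ for $u\ge0$ give, for all real $u$ and with $p=\Phi(-u)$,
\begin{equation}\label{mills}
\frac1{\iota(u)}\asymp\frac{e^{u^2/2}}{1+|u|},\qquad h(u)\le Cp\log(e/p).
\end{equation}

\begin{lemma}\label{lem:h}
For all $u$,
\[
\frac{\Phi(u)}{h(u)}+\frac{\Phi(-u)}{h(-u)}\le\frac2{\iota(u)}\le\pi e^{u^2/2}.
\]
\end{lemma}

\begin{proof}
By symmetry take $u\ge0$. Since $h<1$, we have $\rho(u)+u\ge\rho(0)$. Since $h$ decreases,
\[
\rho(-u)\ge\rho(0)+h(0)u=2\rho(0)\{1/2+\phi(0)u\}\ge2\rho(0)\Phi(u).
\]
Thus $\iota(u)\ge2\rho(0)\phi(u)$, which is the second inequality. The product of the left side of the lemma with $\iota(u)$ is
\[
1+\Phi(u)\Phi(-u)\Bigl\{\frac{h(-u)}{h(u)}+\frac{h(u)}{h(-u)}-2\Bigr\}\le1+\frac{\Phi(u)\Phi(-u)}{h(u)}.
\]
The last fraction equals $\Phi(u)^2/[\rho(-u)\{\rho(u)+u\}]$, which is at most $\pi/4$.
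\end{proof}

Throughout, $\kappa=\lambda/(1-\lambda)$.

\medskip\noindent\textit{Step 1: the upper bound in (i).}
Let $(\mu,\Sigma)\in\mathcal C_q(\lambda,M)$. This is the model of Theorem~\ref{thm:sandwich} with $S=\Sigma-\lambda I$ and $F(u)=\Phi(u/\sqrt\lambda)$. Put
\[
U_r=(\mu_r+f_r)/\sqrt\lambda\sim N(\mu_r/\sqrt\lambda,\,1/\kappa).
\]
Then $D_r=h\{(2y_r-1)U_r\}/\lambda$, and Lemma~\ref{lem:h} gives
\begin{equation}\label{cond}
\E(D_r^{-1}\mid f)\le2\lambda/\iota(U_r).
\end{equation}
Since $\iota<1$, we have $L_*\ge1$. If $L_*<\infty$, then
\[
J\succeq(S+2L_*\lambda I)^{-1}\succeq\Sigma^{-1}/(2L_*).
\]
For $\lambda>1/2$, the explicit bound follows from Lemma~\ref{lem:h} and
\[
\E e^{U_r^2/2}=\{\lambda/(2\lambda-1)\}^{1/2}\exp\{\mu_r^2/(4\lambda-2)\}.
\]
For $\lambda\le1/2$ we have $\kappa\le1$, so \eqref{mills} with $\mu=0$ gives $L_*=\infty$.

\medskip\noindent\textit{Step 2: the upper bounds in (ii) and (iii).}
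Normalize $v$ so that $v^\top Jv=1$, and let $a,e$ be as in \eqref{key}. The information in $y_r$ alone is $\iota(\mu_r)v_r^2\le1$, so $|v_r|\le C$. By \eqref{key}, the event $\mathcal G=\{\|a\|^2\le2\}$ has probability at least $1/2$. The rows of $\Lambda$ have norm at most one, so $|e_r|\le C$ on $\mathcal G$.

Let $\bar a=\E(a\mid\mathcal G)$ and $\bar e=\E(e\mid\mathcal G)=v-\Lambda\bar a$. For any $t_0>0$,
\[
|\bar e_r|\le2\E(|e_r|;|U_r|\le t_0)+C\Pr(|U_r|>t_0).
\]
By the Cauchy--Schwarz inequality,
\[
\bar e_r^2\le8\E(D_re_r^2)\,\E(D_r^{-1};|U_r|\le t_0)+C\Pr(|U_r|>t_0)^2.
\]
Identity \eqref{var} with $D=I/\lambda$ gives $v^\top\Sigma^{-1}v\le\|\bar a\|^2+\|\bar e\|^2/\lambda$. Combining this with \eqref{key} and \eqref{cond},
\[
L(\mu,\Sigma)\le C\Bigl[1+\max_r\E\{1/\iota(U_r);|U_r|\le t_0\}+q\max_r\Pr(|U_r|>t_0)^2\Bigr].
\]
On $[-t_0,t_0]$ the density of $U_r$ is at most $Ce^{CMt_0-\kappa u^2/2}$, and $\Pr(|U_r|>t_0)\le2e^{CMt_0-\kappa t_0^2/2}$. By \eqref{mills},
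\[
L_q\le Ce^{CMt_0}\Bigl\{1+\int_0^{t_0}\frac{e^{(1-\kappa)u^2/2}}{1+u}\,du+qe^{-\kappa t_0^2}\Bigr\}.
\]
Take $t_0^2=2(1-\lambda)\log q$, so that $e^{(1-\kappa)t_0^2/2}=qe^{-\kappa t_0^2}=q^{1-2\lambda}$. The integral is at most $Cq^{1-2\lambda}$ if $\kappa<1$, and it equals $\log(1+t_0)$ if $\kappa=1$. This proves both upper bounds.

\medskip\noindent\textit{Step 3: an unfavourable correlation matrix.}
Let $\xi_1,\ldots,\xi_\nu$ and all $g_{jr}$ be independent standard normal variables, and let $\xi_0=\nu^{-1/2}\sum_{j=1}^\nu\xi_j$. For a scalar $\mu$ with $|\mu|\le M$, put
\[
z_{jr}=\mu+\sqrt{1-\lambda}\,\xi_j+\sqrt\lambda\,g_{jr},\qquad j=0,\ldots,\nu.
\]
Block $0$ has $N_0$ responses, and each other block has $N\ge3$. This model lies in $\mathcal C_q(\lambda,M)$ with $q=N_0+\nu N$. Let $v$ be the indicator of block $0$.

The contrast of block means $\bar z_0-\nu^{-1/2}\sum_{j\ge1}\bar z_j$ cancels all the factors. Its mean has derivative one in direction $v$, and its variance is $\lambda(1/N_0+1/N)$. Hence
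\begin{equation}\label{gauss}
v^\top\Sigma^{-1}v\ge\{\lambda(1/N_0+1/N)\}^{-1}.
\end{equation}

Let $y_{(j)}$ be the binary responses in block $j$. Under a shift by $\theta v$, block $0$ can be generated from $\theta+\sqrt{1-\lambda}\,\xi_0$ and independent noise, while the law of the other blocks is unchanged. Thus $v^\top Jv$ is at most the expected location information of the conditional law of $\sqrt{1-\lambda}\,\xi_0$ given $y_{(1)},\ldots,y_{(\nu)}$.

Under this conditioning, $\xi_1,\ldots,\xi_\nu$ are independent. Put $U_j=(\mu+\sqrt{1-\lambda}\,\xi_j)/\sqrt\lambda$. Integration by parts shows that the conditional density of $\xi_j$ has location information
\[
I_j=\E(H_j\mid y_{(j)}),\qquad H_j=1+\kappa^{-1}\sum_{r=1}^Nh\{(2y_{jr}-1)U_j\}.
\]
The $I_j$ are independent and identically distributed, with $1\le I_j\le1+N/\kappa$. Stam's (1959) inequality states that the reciprocal location information of a sum of independent variables is at least the sum of their reciprocal informations. Therefore
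\begin{equation}\label{stam}
v^\top Jv\le\frac1{1-\lambda}\,\E\Bigl[\Bigl(\frac1\nu\sum_{j=1}^\nu I_j^{-1}\Bigr)^{-1}\Bigr].
\end{equation}

Write $\omega_N=\E I_1^{-1}$. Letting $N_0,\nu\to\infty$ in \eqref{gauss} and \eqref{stam}, bounded convergence gives
\begin{equation}\label{limit}
\sup_qL_q\ge N\omega_N/\kappa.
\end{equation}
For a bound at finite $q$, take $N_0=N$ and $\nu=\lceil8(\log N)/\omega_N\rceil$. By the multiplicative Chernoff bound for variables in $[0,1]$, the average in \eqref{stam} is below $\omega_N/2$ with probability at most $e^{-\nu\omega_N/8}\le1/N$. Its reciprocal never exceeds $1+N/\kappa$, so $v^\top Jv\le C/\omega_N$. Hence
\begin{equation}\label{finite}
L_q\ge cN\omega_N\qquad\text{whenever }q\ge CN(\log N)/\omega_N.
\end{equation}

\medskip\noindent\textit{Step 4: lower bounds for $\omega_N$.}
Drop the block index. For any function $\varphi\ge0$ of the responses in the block, the Cauchy--Schwarz inequality gives
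\begin{equation}\label{cs}
\omega_N\ge(\E\varphi)^2/\E(\varphi^2H).
\end{equation}

For (i), fix $b>0$ and take $\varphi=\min[b,1/\iota\{\Phi^{-1}(\bar y)\}]$, a continuous function of the block mean $\bar y\in[0,1]$. As $N\to\infty$, we have $\varphi\to\varphi_\infty=\min\{b,1/\iota(U)\}$ and $\kappa H/N\to\iota(U)$, boundedly and almost surely. Since $\varphi_\infty\iota(U)\le1$, \eqref{cs} yields $\liminf N\omega_N/\kappa\ge\E\varphi_\infty$. Let $b\to\infty$ and take the supremum over $\mu$. Then \eqref{limit} gives $\sup_qL_q\ge L_*$.

For (ii), take $\mu=0$. Then $\kappa=1$ and $p=\Phi(-U)$ is uniform on $(0,1)$. The number $l$ of zeros in the block is uniform on $\{0,\ldots,N\}$, and $\E(p\mid y)=(l+1)/(N+2)$. We have $H\le1+l+Nh(U)$. By \eqref{mills} and the concavity of $p\log(e/p)$,
\[
I\le C(l+1)\log\{e(N+2)/(l+1)\}.
\]
Consequently,
\[
\omega_N\ge\frac c{N+1}\sum_{l=1}^{N+1}\frac1{l\log\{e(N+2)/l\}}\ge\frac{c\log\log N}N.
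\]
For large $q$, apply \eqref{finite} with $N=\lfloor q^{1/3}\rfloor$.

For (iii), take $\mu=0$ and let $\varphi$ indicate that all $N$ responses equal one. With $p=\Phi(-U)$,
\[
\E(\varphi^2H)=\E\bigl[(1-p)^N\{1+Nh(U)/\kappa\}\bigr].
\]
We bound this by a multiple of $\E\varphi$. Given $\varphi=1$, the density of $p$ is proportional to $(1-p)^N\chi(p)$, where
\[
\chi(p)=\sqrt\kappa\exp[(1-\kappa)\{\Phi^{-1}(p)\}^2/2]
\]
is the unconditional density. The function $\chi$ decreases on $(0,1/2]$. By \eqref{mills}, $Nh(U)\le C(1+Np)\log N$. Splitting the integral at $1/N$ and $1/2$ gives
\[
\E(\varphi^2H)\le C\log N\,\bigl\{\Pr(p\le1/N)+\chi(1/N)/N+N2^{-N}\bigr\}.
\]
Monotonicity gives $\chi(1/N)/N\le\Pr(p\le1/N)$. Moreover,
\[
\Pr(p\le1/N)\ge\Pr(U\ge\sqrt{2\log N})\ge cN^{-\kappa}(\log N)^{-1/2},
\]
so the term $N2^{-N}$ is also at most $C\Pr(p\le1/N)$. Finally, $\E\varphi\ge\Pr(p\le1/N)/4$. Thus \eqref{cs} gives
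\[
\omega_N\ge c\Pr(p\le1/N)/\log N\ge cN^{-\kappa}(\log N)^{-3/2}.
\]
Since $1+\kappa=1/(1-\lambda)$, \eqref{finite} applies for large $q$ with $N=\lfloor c'\{q/(\log q)^{5/2}\}^{1-\lambda}\rfloor$ and $c'$ small. Since $(1-\kappa)(1-\lambda)=1-2\lambda$,
\[
L_q\ge cN^{1-\kappa}(\log N)^{-3/2}\ge cq^{1-2\lambda}(\log q)^{-4}.
\]
In (ii) and (iii), bounded values of $q$ are covered by $L_q\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

Take two groups of $N=q/2$ responses, with $z_{jr}=a_j\xi+(1-a_j^2)^{1/2}g_{jr}$ for $j=1,2$. Choose $a_1,a_2>0$, independently of $q$, such that $1-a_j^2\ge\max(\lambda,3/4)$ and $\sigma_1^2/\sigma_2^2$ is irrational, where $\sigma_j=a_j/(1-a_j^2)^{1/2}$. Let $v$ indicate group 2. The contrast $\bar z_2-(a_2/a_1)\bar z_1$ has variance at most $C/N$, so $v^\top\Sigma^{-1}v\ge cq$. Theorem~\ref{thm:main}(i), with eigenvalue bound $3/4$, gives $v^\top Jv\ge cq$.

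Averaging $\psi$ over permutations within groups preserves $\partial_v\E\psi$ and does not increase the variance. Up to an additive constant, we may therefore take
\[
\psi=\sum_{1\le i+j\le d}w_{ij}\,\bar y_1^{\,i}\bar y_2^{\,j}.
\]
Each $\E(\bar y_1^{\,i}\bar y_2^{\,j})$ is an average of probabilities that at most $d$ specified responses all equal one. Its derivative in direction $v$ is at most $d\phi(0)$ in absolute value. Hence $(\partial_v\E\psi)^2\le C_d\|w\|^2$.

As $N\to\infty$, the covariance matrix of these monomials converges to that of the functions $\Phi(\sigma_1\xi)^i\Phi(\sigma_2\xi)^j$. As $\xi\to-\infty$, such a function equals
\[
\exp\{-(i\sigma_1^2+j\sigma_2^2+o(1))\xi^2/2\}.
\]
These rates are distinct and nonzero. The functions and the constant function are thus linearly independent, so the limiting covariance matrix is positive definite. It follows that $\Var\psi\ge c_d\|w\|^2$ for all large $N$. For the remaining $N$, use $J^{(d)}(v)\le v^\top Jv\le q/\lambda$. \qed

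\subsection{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:lasso}}

Condition on the working values and write $L=L_q$.

\begin{lemma}\label{lem:mom}
Under Assumption~\ref{ass}, fix a population and a nonzero $\beta\in\mathbb R^q$. For one individual, put
\[
\zeta=\frac{\beta^\top\Sigma^{-1}(z-\mu)}{(\beta^\top\Sigma^{-1}\beta)^{1/2}},\qquad
w=\frac{\beta^\top t}{(\beta^\top\hat\Sigma^{-1}\beta)^{1/2}}.
\]
There is $j\in[1/L,1]$ such that $\E(w\zeta)\ge3j/4$, $\E w^2\le3j$ and $\E e^{w^2/8}\le2$.
\end{lemma}

\begin{proof}
Define $\hat\zeta$ like $\zeta$, using the working values, and let $\hat\E$ denote expectation when $z\sim N(\hat\mu,\hat\Sigma)$. Under that law $\hat\zeta\sim N(0,1)$, and $w$ is an average of $R$ copies of $\hat\zeta$ that are conditionally independent of it and of each other given $y$. Put $j=\beta^\top J(\hat\mu,\hat\Sigma)\beta/\beta^\top\hat\Sigma^{-1}\beta\in[1/L,1]$. By \eqref{J} and Jensen's inequality,
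\[
\hat\E(w\hat\zeta)=j,\quad \hat\E w^2=j+(1-j)/R\le2j,\quad \hat\E w^4\le3,\quad \hat\E e^{w^2/4}\le\sqrt2.
\]

Let $E=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I$ and $\delta=\hat\Sigma^{-1/2}(\mu-\hat\mu)$. By (A2), $\|E\|_F+\|\delta\|\le Cc_0/L$. The chi-squared divergence of the true law of $z$ from the working law is
\[
\det(I-E^2)^{-1/2}\exp\{\delta^\top(I-E)^{-1}\delta\}-1\le(Cc_0/L)^2.
\]
The draws have the same conditional law given $z$ in both cases. Hence $|\E g-\hat\E g|\le(Cc_0/L)(\hat\E g^2)^{1/2}$ for any function $g$ of $z$ and the draws. The bounds on $E$ and $\delta$ also give $\E(\zeta-\hat\zeta)^2\le(Cc_0/L)^2$. Apply the first inequality to $w\hat\zeta$, $w^2$ and $e^{w^2/8}$, use the second to replace $\hat\zeta$ by $\zeta$, and take $c_0$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use Lemma 1 of Laurent and Massart (2000) in the following form. A sum of $d$ independent $\chi_1^2$ variables with weights in $[0,1]$ exceeds its mean by more than $2\sqrt{d\eta}+2\eta$ with probability at most $e^{-\eta}$. It falls below its mean by more than $2\sqrt{d\eta}$ with probability at most $e^{-\eta}$.

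An entry of $u_{ki}$ is standard normal and jointly Gaussian with that individual's $z$. Their covariance is $\beta_k=b_{ki}/(G_k^{-1})_{ii}^{1/2}$. If $i\notin\gamma_0$, the $u_{ki}$ are therefore independent of the $T_k$, and $Q_{i,A}$ is conditionally chi-squared with at most $|A|$ degrees of freedom. The probability of any false selection is at most $m|\mathcal A|e^{-\eta}\le1/m$.

Fix $i\in\gamma_0$ and its pattern $A$. Write $d=|A|$, $d_k=|A_k|$, $P_k=P_{k,A}$ and $\alpha_k^2=\beta_k^\top\Sigma_k^{-1}\beta_k\le1$, so that $\Gamma_i=\sum_kn_k\alpha_k^2$. The rows of $T_k$ have densities, so $P_k$ has rank $d_k$ almost surely. For $\beta_k\neq0$, let $\zeta_k,w_k\in\mathbb R^{n_k}$ collect the variables of Lemma~\ref{lem:mom}. For $\beta_k=0$, put $\zeta_k=0$. Then
\[
u_{ki}=\alpha_k\zeta_k+(1-\alpha_k^2)^{1/2}g_k,
\]
where $g_k\sim N(0,I)$ is independent of the liabilities and the draws.

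Suppose that $\beta_k\ne0$. The variables $w\zeta$ and $w^2$ have bounded sub-exponential norms, and $n_kj^2\ge C\eta$. By Bernstein's inequality, $w_k^\top\zeta_k\ge n_kj/2$ and $\|w_k\|^2\le4n_kj$ with probability at least $1-4e^{-\eta}$. Since $\beta_k$ is supported in $A_k$, the vector $w_k$ lies in the range of $P_k$. Hence
\[
\|P_k\zeta_k\|^2\ge(w_k^\top\zeta_k)^2/\|w_k\|^2\ge n_k/(16L).
\]
With probability at least $1-4Ke^{-\eta}$, therefore,
\[
\mathcal N:=\sum_k\alpha_k^2\|P_k\zeta_k\|^2\ge\Gamma_i/(16L).
\]

Given the liabilities and the draws, $Q_{i,A}$ is the sum of $\mathcal N$, a centred normal variable of variance at most $4\mathcal N$, and $\sum_k(1-\alpha_k^2)\|P_kg_k\|^2$. With conditional probability at least $1-2e^{-\eta}$,
\[
Q_{i,A}\ge\mathcal N-2\sqrt{2\mathcal N\eta}+d-\sum_k\alpha_k^2d_k-2\sqrt{d\eta}.
\]
We have $2\sqrt{2\mathcal N\eta}\le\mathcal N/4+8\eta$. Also $n_k\ge64Ld_k$ gives $\sum_k\alpha_k^2d_k\le\Gamma_i/(64L)\le\mathcal N/4$. Thus
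\[
Q_{i,A}\ge d+\mathcal N/2-8\eta-2\sqrt{d\eta}.
\]
Since $\mathcal N\ge25(\eta+\sqrt{d\eta})$, this exceeds the threshold in \eqref{select}. The probability of any missed predictor is at most $m(4K+2)e^{-\eta}\le6/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
Constants may here depend on $C_0$. Since $\E(x\mid z)=GB\Sigma^{-1}(z-\mu)$, the population regression coefficient of $\hat\Sigma^{1/2}t$ on $x$ is
\[
W_*=B\Sigma^{-1}\E\{(z-\mu)t^\top\}\hat\Sigma^{1/2}.
\]
Its row $i$ vanishes if $b_i=0$. Otherwise, take its inner product with the unit vector proportional to $\hat\Sigma^{-1/2}b_i$. Lemma~\ref{lem:mom} with $\beta=b_i$ shows that its norm is at least $3(b_i^\top\Sigma^{-1}b_i)^{1/2}/(4L)>2\tau$. It thus suffices to prove that $\Delta=\hat W-W_*$ satisfies $\|\Delta\|_F\le\tau$.

By Lemma~\ref{lem:mom}, every unit linear combination of $\hat\Sigma^{1/2}t$ has bounded sub-Gaussian norm. Its linear projection on $x$ is Gaussian with bounded variance. The residual $\hat\Sigma^{1/2}t-W_*^\top x$ is therefore sub-Gaussian with bounded norm, and it is uncorrelated with $x$. Bernstein's inequality and a $1/2$-net of the unit sphere in $\mathbb R^q$ show that, with probability at least $1-1/m$, every row of $X^\top(T\hat\Sigma^{1/2}-XW_*)/n$ has norm at most $\varpi/2$. On this event, comparing the objective at $\hat W$ and $W_*$, as in Lounici et al.\ (2011), gives
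\[
\|X\Delta\|_F^2/n\le3\varpi\sqrt s\,\|\Delta\|_F,\qquad \sum_i\|\Delta_{i\cdot}\|\le4\sqrt s\,\|\Delta\|_F.
\]
By Theorem 1 of Raskutti et al.\ (2010), with probability at least $1-Ce^{-cn}$,
\[
\|X\delta\|^2/n\ge c\|\delta\|^2-C(\log m)\|\delta\|_1^2/n\qquad\text{for all }\delta\in\mathbb R^m.
\]
Sum this over the columns of $\Delta$ and use $\sum_r\|\Delta_{\cdot r}\|_1^2\le(\sum_i\|\Delta_{i\cdot}\|)^2$. Since $n\ge C_1s\log m$, we get $\|X\Delta\|_F^2/n\ge c\|\Delta\|_F^2$. Hence $\|\Delta\|_F\le C_3\sqrt s\,\varpi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathbb P_0$ be the law of the observations when every $B_k=0$. Let $\mathbb P_i$ be their law when only predictor $i$ is active, possibly averaged over its effects, with the same $(\mu_k,\Sigma_k)$. Since $m\ge16$, Fano's inequality reduces the claim to
\[
\KL(\mathbb P_i\|\mathbb P_0)\le(\log m)/4.
\]
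For an effect $b$, put $a=\Sigma^{-1/2}b$, $\alpha=\|a\|$ and $\zeta=a^\top\Sigma^{-1/2}(z-\mu)/\alpha$. The model is well defined if $\alpha<1$. By Mehler's formula, the likelihood ratio for one observation of $(x,z)$ is
\begin{equation}\label{mehler}
\sum_{l\ge0}\alpha^l\,\mathrm H_l(x_i)\,\mathrm H_l(\zeta),
\end{equation}
where the $\mathrm H_l$ are the orthonormal Hermite polynomials. The ratios for $a$ and $a'$ have inner product $(1-a^\top a')^{-1}$ under the null.

\medskip\noindent\textit{Part (i).}
Write $d=|A|$ and $d_k=|A_k|$. The permitted vectors $a_k$ form a subspace of dimension $d_k$. In an orthonormal basis of it, give $a_k$ independent symmetric coordinates $\pm\{\Gamma/(dn_k)\}^{1/2}$. The strength is then $\Gamma$, and the sample-size condition gives $\|a_k\|^2\le1/2$.

For two independent draws put $\vartheta_k=n_ka_k^\top a_k'$, so that $|\vartheta_k|\le\Gamma d_k/d\le n_k/2$. Then
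\[
\KL(\mathbb P_i\|\mathbb P_0)\le\log\E\prod_k(1-\vartheta_k/n_k)^{-n_k}
\le\log\E\exp\sum_k(\vartheta_k+\vartheta_k^2/n_k).
\]
This is at most $3\Gamma/2$. It is also at most $3\Gamma^2/(2d)$, because $\sum_k\vartheta_k$ is $\Gamma/d$ times a sum of $d$ independent signs and $\sum_k\vartheta_k^2/n_k\le\Gamma^2/d$. Use the first bound if $d\le\log m$ and the second otherwise.

\medskip\noindent\textit{Part (ii).}
Write $L=L(\mu_1,\Sigma_1)$ and $n=n_1$. Take $b$ in a direction attaining $L$, with $n\alpha^2=\Gamma$. The likelihood ratio for $(x,y)$ is the null conditional expectation of \eqref{mehler}. By \eqref{J}, $\E\{\E(\zeta\mid y)^2\}=1/L$. The chi-squared divergence for one observation is thus at most
\[
\alpha^2/L+\sum_{l\ge2}\alpha^{2l}\le\alpha^2/L+2\alpha^4.
\]
Hence $\KL(\mathbb P_i\|\mathbb P_0)\le\Gamma/L+2\Gamma^2/n\le(\log m)/4$.

\medskip\noindent\textit{Part (iii).}
Omit the population index. Take $b$ proportional to the vector $v$ of Theorem~\ref{thm:order}, with $n\alpha^2=\Gamma$. Then $\alpha\to0$. Let $\zeta\in\mathbb R^n$ now collect the values for all individuals, and let $P$ project onto the columns of $(\mathbf 1,Y)$.

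Under both $\mathbb P_i$ and $\mathbb P_0$, the other columns of $X$ are independent standard normal vectors. By rotation invariance, the conditional law of the summaries given the Gram matrix of $(\mathbf 1,Y,X_{\cdot i})$ is the same in both cases. That Gram matrix is unchanged if $X_{\cdot i}$ is rotated uniformly at random within the range of $I-P$. It therefore suffices to bound the divergence for the rotated column together with all the liabilities, whose marginal law is the same under both hypotheses.

Put $\sigma^2=1-\alpha^2$. Given the liabilities, the rotated column has law $N(0,I)$ under the null. Under the alternative its law $\mathbb Q$ is the rotation average of $N(\alpha\zeta,\sigma^2I)$. Treat the two orthogonal components separately, and bound the divergence of the rotated component by the logarithm of the second moment of its likelihood ratio. A coordinate of a uniform unit vector in $\mathbb R^{n'}$ has moment generating function at most $e^{u^2/(2n')}$, so
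\[
\KL\{\mathbb Q\|N(0,\sigma^2I)\}\le\frac{\alpha^2\|P\zeta\|^2}{2\sigma^2}+\frac{\alpha^4\|\zeta\|^4}{2\sigma^4(n-q-1)}.
\]
The expected squared norm under $\mathbb Q$ is at least $n\sigma^2$. Replacing $N(0,\sigma^2I)$ by $N(0,I)$ therefore adds at most $(n/2)(-\log\sigma^2-1+\sigma^2)\le n\alpha^4$. For large $n$,
\[
\KL(\mathbb P_i\|\mathbb P_0)\le\Gamma\,\E\|P\zeta\|^2/n+C\Gamma^2/n.
\]

By the law of large numbers and uniform integrability, $\E\|P\zeta\|^2/n$ tends to the squared multiple correlation of one entry of $\zeta$ with $y$. Because $\partial_v\E\psi=\E\{\psi\,v^\top\Sigma^{-1}(z-\mu)\}$, this limit is $J^{(1)}(v)/v^\top\Sigma^{-1}v$, which is at most $C/q$ by Theorem~\ref{thm:order}. With $\Gamma=cq\log m$, the divergence is at most $\{cC+o(1)\}\log m$. Choose $c$ small. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \textit{J. Amer. Statist. Assoc.} 88.

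Ashford, J. R. and Sowden, R. R. (1970). Multi-variate probit analysis. \textit{Biometrics} 26.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \textit{J. Funct. Anal.} 22.

Breslow, N. E. and Clayton, D. G. (1993). Approximate inference in generalized linear mixed models. \textit{J. Amer. Statist. Assoc.} 88.

Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. \textit{Ann. Statist.} 51.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \textit{J. R. Statist. Soc. B} 80.

Chib, S. and Greenberg, E. (1998). Analysis of multivariate probit models. \textit{Biometrika} 85.

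Cox, D. R. (1957). Note on grouping. \textit{J. Amer. Statist. Assoc.} 52.

Cox, D. R. and Reid, N. (2004). A note on pseudolikelihood constructed from marginal densities. \textit{Biometrika} 91.

Fasano, A. and Rebaudo, G. (2026). Mean-field variational Bayes for sparse probit regression. arXiv:2601.21765.

Hujoel, M. L. A., Gazal, S., Loh, P.-R., Patterson, N. and Price, A. L. (2020). Liability threshold modeling of case--control status and family history of disease increases association power. \textit{Nat. Genet.} 52.

Kolar, M., Lafferty, J. and Wasserman, L. (2011). Union support recovery in multi-task learning. \textit{J. Mach. Learn. Res.} 12.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \textit{Ann. Statist.} 28.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \textit{J. Amer. Statist. Assoc.} 86.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \textit{Biometrika} 73.

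Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \textit{Ann. Statist.} 39.

Lov\'asz, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \textit{Proc. 47th IEEE FOCS}.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \textit{J. Mach. Learn. Res.} 11.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \textit{Ann. Math. Statist.} 24.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \textit{Inform. Control} 2.

Stein, M., Mezghani, A. and Nossek, J. A. (2014). A lower bound for the Fisher information measure. \textit{IEEE Signal Process. Lett.} 21.

Waite, T. W. and Woods, D. C. (2015). Designs for generalized linear models with random block effects via information matrix approximations. \textit{Biometrika} 102.

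Yang, Y., Chen, P., Yang, F. and You, C. (2026). Variational Bayes for variable selection with adaptive sharing across populations and responses. arXiv:2610.39677.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. \textit{J. Amer. Statist. Assoc.} 57.

\endgroup
\end{document}
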